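\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{On the minimal order of linear distributed observers for switching directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many states a linear distributed observer needs when its network switches arbitrarily among strongly connected directed graphs with in-degrees at least $d$. The plant is continuous-time, observable and of dimension $n$. Each node may read the states and outputs of its neighbours. Its gains may depend on its current set of neighbours, but not otherwise on time. Let $\mu$ be the least number of scalar local measurements that must be shared for every node to observe the plant. For any convergence rate we construct an observer with at most $\mu+\lceil (n-\mu)/(d+1)\rceil$ states per node. Conversely, at sufficiently large rates, order plus output rank is at least $\max\{\mu,\lceil n/(d+1)\rceil\}$ at all but $N_0$ nodes, where $N_0$ depends only on $n$, $d$ and the number of distinct local unobservable subspaces. For growing networks with a fixed set of sensors, this determines the minimal order asymptotically within a factor of two. On balanced graphs the role of $\mu$ is taken by the largest geometric multiplicity of the plant, which can be $1$ when $\mu=n$. For Laplacian-coupled observers that must tolerate every strongly connected graph and a small uncertainty in its weights, we show that the minimal message dimension at large rates is exactly $\mu$.
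\end{abstract}

\section{Introduction}

A distributed observer is a network of $N$ local observers, each of which must reconstruct the whole state of a plant
\begin{equation}\label{plant}
\dot x=Ax,\qquad y_i=C_ix,\quad i=1,\dots,N,
\end{equation}
with $x\in\mathbb R^n$. Node $i$ measures only $y_i$ and obtains everything else from its neighbours. We write $p_i=\rank C_i$, and we allow $p_i=0$.

For a fixed strongly connected graph, observers of total order $Nn+N-1$ were given in \cite{PM,WM}, and observers of order $Nn$ in \cite{MS,KSC}. Han, Trentelman, Wang and Shen \cite{Han} extended Luenberger's order reduction \cite{Lue} to networks. They obtained order $Nn-\sum_ip_i$ at any convergence rate, and asked for the minimal order on a given graph. Wang and Morse \cite{WM} also raised this question, together with that of how much information has to be exchanged. Observers for switching graphs, with at least $n$ states per node, are analysed in \cite{WLM,LH,Xu,Koo}.

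The observer of \cite{Han} depends on the graph only through scalars: a coupling gain, and the entries $r_i$ of a left null vector of the Laplacian. This suggests asking for the minimal order when the graph is \emph{not} given, and asking what knowledge of the $r_i$ is worth. These are the questions of the present paper. A node may use the states of its neighbours in its own estimate, so $d+1$ nodes could share one copy of the plant state. Moreover, the capacity that a known linear network needs for stabilization is determined by geometric multiplicities of eigenvalues \cite{PS}, since different modes can share a signal. One might therefore expect that, for a plant with distinct eigenvalues, about $n/(d+1)$ states per node suffice when each node has $d$ neighbours.

We show that this is true on large switching balanced networks and false on large switching directed networks. On the latter, a fast linear observer with gains determined by the current neighbours needs, at almost every node, one state or one output for each scalar measurement that has to be shared. We give a design that matches our lower bound asymptotically within a factor of two when the sensors are fixed and the network grows. We know of no earlier lower bound of this kind.

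For example, let $A$ be diagonal with $n\ge2$ distinct entries. Let node $i\le n$ measure $x_i$, let the other nodes measure nothing, and take $d=n$. On switching balanced graphs, and on any known strongly connected graph with these in-degrees, total order $2N+2n^2$ suffices. On switching directed graphs, at large rates, order $n(N-6n)$ is necessary. Thus the order $n(N-1)$ of \cite{Han} is asymptotically minimal there.

The obstruction is a gain margin. Suppose that two sensors send two different modes through one scalar loop. Seen from one of them, the loop has a pole at one eigenvalue and a zero at the other. By a result of Tannenbaum \cite{Tan}, such a loop cannot be both arbitrarily fast and tolerant of a fixed gain variation. We prove a multivariable form of this obstruction. It yields the exact message dimension of fast Laplacian-coupled observers with uncertain weights. We then use a theorem of Borsuk--Ulam type to show that switching can imitate uncertain weights, even if every node knows who its neighbours are.

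\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

\noindent\emph{Notation}: We write $\col$ for vertical stacking, $C=\col(C_1,\dots,C_N)$, and $E^\dagger$ for a left inverse of $E$. The unobservable subspace of $(C_i,A)$ is $\mathcal U_i$, and $\mathcal E_\lambda=\ker(\lambda I-A)\subset\mathbb C^n$. Real subspaces are complexified where needed, so that $\mathcal E_\lambda\cap\mathcal U_i=\mathcal E_\lambda\cap\ker C_i$. We fix a number $\rho$ larger than the spectral radius of $A$. For vectors $\tau$ and $m$, we put $\tau^m=\prod_k\tau_k^{m_k}$. For a polynomial $\psi$, $\|\psi\|$ is the largest modulus of a coefficient.

Graphs have node set $\mathcal N=\{1,\dots,N\}$ and no loops. If there is an edge from $j$ to $i$, we say that $i$ \emph{hears} $j$, and we write $j\in\mathcal N_i$. The edge has weight $a_{ij}>0$, equal to one unless stated otherwise. The Laplacian is defined by $(\mathcal Lv)_i=\sum_{j\in\mathcal N_i}a_{ij}(v_i-v_j)$. A graph is \emph{balanced} if $\mathbf 1^T\mathcal L=0$, as every undirected graph is. If it is also strongly connected, then $\mathcal L+\mathcal L^T$ is positive definite on $\mathbf 1^\perp$ \cite{OM}.

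We use two known results. The first is the defect form of Rado's transversal theorem \cite[Sec.~11.2]{Ox}, applied to the rows of the matrices restricted to $\mathcal V$. That theorem gives one injective choice, and a nonzero minor then gives a generic one.

\begin{lemma}\label{rado}
Let $\mathcal V\subset\mathbb C^n$ be a subspace, let $C^{(1)},\dots,C^{(K)}$ be real matrices, and let the integers $m_k\ge0$ satisfy
\[
\sum_{k\notin S}m_k\ge\dim\Big(\mathcal V\cap\bigcap_{k\in S}\ker C^{(k)}\Big)\quad\text{for all }S\subset\{1,\dots,K\}.
\]
Then a matrix consisting, for each $k$, of $m_k$ generic real combinations of the rows of $C^{(k)}$ is injective on $\mathcal V$.
\end{lemma}

\begin{lemma}[Dold \cite{Dold,Mat}]\label{dold}
Let $G$ be a nontrivial finite group. There is no continuous equivariant map from a $k$-connected $G$-space to a finite free $G$-complex of dimension at most $k$.
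\end{lemma}

\subsection{Problem formulation and main results}

Throughout, $(C,A)$ is observable and $1\le d<N$. Let $\mathbb G_d$ be the class of strongly connected graphs in which every node hears at least $d$ others. Thus $\mathbb G_1$ contains all strongly connected graphs. We consider local observers
\begin{equation}\label{obs}
\dot z_i=\sum_{j\in J\cup\{i\}}(F^J_{ij}z_j+L^J_{ij}y_j),\qquad
\hat x_i=\sum_{j\in J\cup\{i\}}(P^J_{ij}z_j+Q^J_{ij}y_j),\qquad J=\mathcal N_i(t),
\end{equation}
with $z_i\in\mathbb R^{q_i}$. The gains are arbitrary constant real matrices, chosen separately for each node and each neighbour set, with full knowledge of \eqref{plant}. The \emph{order} is $\sum_iq_i$. A node may transmit any linear function of its own state and output, as in \cite{Han}. It cannot pass on a received signal instantaneously.

The observer \emph{has rate} $\alpha\ge0$ on a class of graphs if there is a constant $\Gamma$ such that, for every piecewise constant switching within the class and all initial states,
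\begin{equation}\label{rate}
|\hat x_i(t)-x(t)|\le\Gamma e^{-\alpha t}(|x(0)|+|z(0)|)\quad\text{for all }i,
\end{equation}
and $|z(t)|\le\Gamma e^{-\alpha t}|z(0)|$ whenever $x(0)=0$. No dwell time is imposed.

Call a row vector \emph{local} if it lies in the row space of a single $C_j$. Our results involve three numbers:
\begin{itemize}
\item $\mu$ is the least number of rows of a matrix $H$ with local rows such that $(\col(C_i,H),A)$ is observable for every $i$;
\item $g=\max_\lambda\dim\mathcal E_\lambda$ is the least number of rows of an arbitrary $H$ such that $(H,A)$ is observable;
\item $K$ is the number of distinct subspaces among $\mathcal U_1,\dots,\mathcal U_N$.
\end{itemize}
Clearly $\mu\le n$. Adapting a term from \cite{Byz}, we call a set of nodes \emph{critical} if the plant is not observable from the outputs of the remaining nodes.

\begin{theorem}[Directed graphs]\label{main}
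\leavevmode
\begin{itemize}
\item[(a)] For every $\alpha$ there is an observer \eqref{obs} with rate $\alpha$ on $\mathbb G_d$ and
\[
q_i\le\mu+\Big\lceil\frac{n-\mu}{d+1}\Big\rceil\quad\text{for all }i.
\]
\end{itemize}
Conversely, there is a number $\alpha_0$, with $\alpha_0/\rho$ depending only on $n,K,d$, such that every observer \eqref{obs} with rate $\alpha\ge\alpha_0$ on $\mathbb G_d$ has the following properties.
\begin{itemize}
\item[(b)] All but at most $N_0=10(d+1)K^2n^4$ nodes satisfy
\[
q_i+p_i\ge\max\Big\{\mu,\Big\lceil\frac n{d+1}\Big\rceil\Big\}.
\]
\item[(c)] If $\Sigma_1,\dots,\Sigma_\kappa$ are disjoint critical sets, then all but at most $4\kappa+d$ of the nodes outside their union satisfy $q_i\ge\kappa$.
\end{itemize}
\end{theorem}

If $n,K,d$ are fixed, $N\to\infty$ and $\sum_ip_i=o(N)$, then the total orders in (a) and (b) differ by a factor of at most $2+o(1)$. The factor is $1+o(1)$ if $\mu=n$. Part (c) also applies when all sensors are different. For instance, if every single node is critical and $d\le N/2$, then taking $\kappa=\lfloor N/20\rfloor$ shows that the order is $\Omega(N^2)$.

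\begin{theorem}[Balanced graphs]\label{bal}
Consider the class of balanced graphs in $\mathbb G_d$.
\begin{itemize}
\item[(a)] For every $\alpha$ there is an observer \eqref{obs} with rate $\alpha$ and order at most
$N(g+\lceil (n-g)/(d+1)\rceil)+2n^2$.
\item[(b)] In every observer \eqref{obs} with rate $\alpha>\rho$, all but at most $(K+1)d$ nodes satisfy
$q_i+p_i\ge\max\{g,\lceil n/(d+1)\rceil\}$.
\end{itemize}
\end{theorem}

For the architecture of \cite{Han}, with messages $w_i\in\mathbb R^c$ in place of the transmitted estimates, we obtain an exact result for all $N$ and all sensors. The local observers are then
\begin{equation}\label{lap}
\dot z_i=F_iz_i+L_iy_i+M_i\sum_{j\in\mathcal N_i}a_{ij}(w_j-w_i),\quad
w_i=V_iz_i+W_iy_i,\quad \hat x_i=P_iz_i+Q_iy_i,
\end{equation}
with gains that depend neither on the graph nor on its weights.

\begin{theorem}[Uncertain weights]\label{msg}
Fix $0<\varepsilon<1$, and consider the strongly connected graphs with edge weights in $[1-\varepsilon,1+\varepsilon]$.
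\begin{itemize}
\item[(a)] For every $\alpha$ there is an observer \eqref{lap} with rate $\alpha$ on this class, with $c=\mu$, and with $q_i=n-p_i$ for all $i$.
\item[(b)] There is a number $\alpha_1$, with $\alpha_1/\rho$ depending only on $n,N,\varepsilon$, such that every observer \eqref{lap} with rate $\alpha\ge\alpha_1$ on each fixed complete graph of this class has $c\ge\mu$ and $q_i\ge n-p_i$ for all $i$.
\end{itemize}
\end{theorem}

Part (b) involves no switching and no upper bound on the orders. We prove the three parts (a) in Section~\ref{design} and the remaining parts in Section~\ref{lower}.

\section{Design of the distributed observers}\label{design}

Each node will track a few signals $Hx$ by high-gain coupling, as in \cite{KSC,Han}, and pass them through stable filters. The estimate is a static function of these signals and of the filter states. We begin with three lemmas. The first is a known property of consensus dynamics \cite{Mor}.

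\begin{lemma}\label{ground}
Let the graph switch among strongly connected graphs with weights in $[a_-,a_+]$, $a_->0$. Let $\mathcal L'$ be obtained from $\mathcal L$ by deleting the rows and columns of a fixed nonempty set of nodes. Then $\dot\epsilon=-\mathcal L'\epsilon$ is exponentially stable, uniformly in the switching.
\end{lemma}
\begin{proof}
Put $v_i=|\epsilon_i|$ at retained nodes and $v_i=0$ at deleted nodes. Order these values as $v_{(1)}\ge\dots\ge v_{(N)}=0$, and let $V=\sum_k\omega^kv_{(k)}$ with $\omega=a_-/(2N^2a_+)$. At retained nodes, $\dot v_i\le\sum_ja_{ij}(v_j-v_i)$ almost everywhere. Expand the resulting bound on $\dot V$ in the gaps $v_{(k)}-v_{(k+1)}$. If the $k$th gap is positive, the first $k$ nodes are retained and one of them hears a later node. The coefficient of this gap is therefore at most $-a_-\omega^k+N^2a_+\omega^{k+1}=-a_-\omega^k/2$. Hence $\dot V\le-\frac12a_-\omega^Nv_{(1)}\le-\frac12a_-\omega^NV$.
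\end{proof}

\begin{lemma}\label{gain}
Consider the switched system
\[
\dot\epsilon=\gamma Y\epsilon+B\col(\epsilon,\delta),\qquad \dot\delta=Z\delta+B'\epsilon,
\]
whose matrices are bounded functions of the current graph and do not depend on $\gamma$. Suppose that, uniformly in the switching, $\dot\epsilon=Y\epsilon$ is exponentially stable and $\dot\delta=Z\delta$ decays at rate $\alpha+1$. Then for large $\gamma$ the system decays at rate $\alpha$, uniformly in the switching.
\end{lemma}
\begin{proof}
By time scaling, $\dot\epsilon=\gamma Y\epsilon$ decays at a rate $\gamma\beta_0$, $\beta_0>0$, with a constant independent of $\gamma$. Let $\epsilon^*$ and $\delta^*$ be the suprema of $e^{\alpha t}|\epsilon(t)|$ and $e^{\alpha t}|\delta(t)|$ over $[0,t_1]$. Variation of constants gives
\[
\epsilon^*\le\Gamma|\epsilon(0)|+\frac{\Gamma(\epsilon^*+\delta^*)}{\gamma\beta_0-\alpha},\qquad
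\delta^*\le\Gamma|\delta(0)|+\Gamma\epsilon^*,
\]
with $\Gamma$ independent of $\gamma$, $t_1$ and the switching. For large $\gamma$ these inequalities bound $\epsilon^*+\delta^*$ by a multiple of $|\epsilon(0)|+|\delta(0)|$.
\end{proof}

\begin{lemma}\label{filter}
Let $(\tilde C,A)$ be observable. The rows $T=f\tilde C(A+\sigma I)^{-1}$, with $f$ a real row and $\sigma>\max\{\rho,\alpha+2\}$, are not contained in a finite union of proper subspaces.
\end{lemma}
\begin{proof}
For $v\ne0$, the analytic function $(f,\sigma)\mapsto Tv$ is not identically zero, by observability. Its domain is connected, so a finite product of such functions is not identically zero either.
\end{proof}

For such a row $T$ and any signal $\tilde y$, the scalar filter $\dot\xi=-\sigma\xi+f\tilde y$ satisfies
\begin{equation}\label{ferr}
\tfrac{d}{dt}(\xi-Tx)=-\sigma(\xi-Tx)+f(\tilde y-\tilde Cx).
\end{equation}

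\begin{proof}[Proof of Theorems \ref{main}(a) and \ref{msg}(a)]
Let $H=\col(h_1,\dots,h_\mu)$ be as in the definition of $\mu$. By minimality its rows are independent. Let $I_i$ be the set of indices $k$ for which $h_k$ is not a combination of $h_1,\dots,h_{k-1}$ and the rows of $C_i$. Node $i$ forms an estimate $w_i$ of $Hx$ as follows. For $k\in I_i$, the component $w_{ik}$ is a state with
\[
\dot w_{ik}=h_kA\hat x_i+\gamma\sum_{j\in\mathcal N_i}a_{ij}(w_{jk}-w_{ik}).
\]
For $k\notin I_i$, it is the corresponding combination of $w_{i1},\dots,w_{i,k-1}$ and $y_i$.

Node $i$ also has a vector $\xi_i$ of filters, with $\tilde C=\col(C_i,H)$ and $\tilde y=\col(y_i,w_i)$. Let $T_i$ be the matrix of the associated rows. We choose these rows one at a time by Lemma~\ref{filter}, in one of two ways.

For Theorem~\ref{msg}(a), take $n-p_i-|I_i|$ filters such that $\col(C_i,H,T_i)$ has rank $n$. Let $\hat x_i$ be a left inverse of this matrix applied to $\col(y_i,w_i,\xi_i)$. The observer has the form \eqref{lap}, with $c=\mu$ and $q_i=n-p_i$.

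For Theorem~\ref{main}(a), take $\lceil(n-\mu)/(d+1)\rceil$ filters at each node. Choose each row outside all subspaces spanned by $H$ and fewer than $n-\mu$ of the rows chosen earlier, at any node. Then $H$ together with any $n-\mu$ filter rows has rank $n$. Hence, for $|J|\ge d$, the matrix formed by $H$ and the $T_j$, $j\in J\cup\{i\}$, has a left inverse. Apply it to $w_i$ and the corresponding $\xi_j$ to obtain $\hat x_i$. This observer has the form \eqref{obs} and the stated orders.

In both cases let $\epsilon$ collect the errors $w_{ik}-h_kx$, $k\in I_i$, and let $\delta$ collect the errors $\xi_i-T_ix$. Each $\hat x_i-x$ is a linear function of $(\epsilon,\delta)$ that does not depend on $\gamma$. By \eqref{ferr}, the error system has the form in Lemma~\ref{gain}, with $Z$ diagonal and sufficiently stable. Order $\epsilon$ by the index $k$; this is analogous to the sensor-by-sensor decomposition in \cite{MS}. Then $Y$ is block lower triangular. Its $k$th diagonal block is $-\mathcal L'$, where the nodes with $k\notin I_i$ are deleted. There is such a node because $h_k$ is local. Lemmas~\ref{ground} and \ref{gain} finish the proof.
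\end{proof}

On a balanced graph the coupling preserves the sum of the messages. This lets different sensors contribute to the same signal, in the spirit of the blended dynamics of \cite{LS}.

\begin{proof}[Proof of Theorem \ref{bal}(a)]
Take $H$ with $g$ rows such that $(H,A)$ is observable. Each node has a state $w_i\in\mathbb R^g$ and $\lceil(n-g)/(d+1)\rceil$ filters with $\tilde C=H$ and $\tilde y=w_i$. The filters and $\hat x_i$ are chosen as for Theorem~\ref{main}(a).

Choose a set $\Sigma$ of $k\le n$ nodes whose outputs together make the plant observable. Choose gains such that the eigenvalues of $A_0=A-G_0H$ and of $A_1=A-\sum_{i\in\Sigma}G_iC_i$ have real part less than $-\alpha-2$. Each $i\in\Sigma$ has $2n$ further states,
\[
\dot\zeta_i=A_0\zeta_i+G_0w_i,\qquad
\dot\eta_i=A\zeta_i+A_1(\eta_i-\zeta_i)+kG_i(y_i-C_i\zeta_i).
\]
Finally put
\begin{equation}\label{balw}
\dot w_i=HA\hat x_i+\gamma\sum_{j\in\mathcal N_i}a_{ij}(w_j-w_i)+v_i,
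\end{equation}
where $v_i=\beta(H\eta_i-w_i)$ for $i\in\Sigma$ and $v_i=0$ otherwise.

The errors $\epsilon_i=w_i-Hx$, $\tilde\zeta_i=\zeta_i-x$ and $\tilde\eta_i=\eta_i-x$ satisfy
\[
\dot{\tilde\zeta}_i=A_0\tilde\zeta_i+G_0\epsilon_i,\qquad
\dot{\tilde\eta}_i=A_1\tilde\eta_i+B_i\tilde\zeta_i,\qquad B_i=A-A_1-kG_iC_i.
\]
Let $\bar\epsilon$ be the average of the $\epsilon_i$ over $\mathcal N$, and let $\bar\zeta,\bar\eta$ be the averages of $\tilde\zeta_i,\tilde\eta_i$ over $\Sigma$. The graph is balanced and $\sum_iB_i=0$, so
\[
\dot{\bar\epsilon}=-\frac{\beta k}N(\bar\epsilon-H\bar\eta)+\frac1N\sum_iHA(\hat x_i-x),\qquad
\dot{\bar\eta}=A_1\bar\eta+\frac1k\sum_{i\in\Sigma}B_i(\tilde\zeta_i-\bar\zeta).
\]
Use $\epsilon_i-\bar\epsilon$ and $\epsilon'=\bar\epsilon-H\bar\eta$ as coordinates in place of the $\epsilon_i$. If all of these are set to zero, the remaining system is time-invariant and block triangular in the order $\tilde\zeta_i-\bar\zeta$, $\bar\eta$, $\bar\zeta$, $\tilde\eta_i-\bar\eta$, $\delta$, where $\delta$ is again the filter error. It therefore decays at rate $\alpha+2$.

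Now restore $\epsilon'$. The gain $\beta$ occurs only in the term $-(\beta k/N)\epsilon'$ of $\dot\epsilon'$, so Lemma~\ref{gain} gives rate $\alpha+1$ for large $\beta$. Fix such a $\beta$ and restore the $\epsilon_i-\bar\epsilon$. The gain $\gamma$ occurs only in their equations, through $-\gamma\mathcal L\otimes I_g$. The squared Euclidean norm is a common Lyapunov function for this term. A second application of Lemma~\ref{gain} gives rate $\alpha$.
\end{proof}

\section{Lower bounds}\label{lower}

\subsection{Averaging and a gain margin estimate}

On a graph $\mathcal G$, write the whole observer as $\dot z=F_{\mathcal G}z+L_{\mathcal G}y$.

\begin{lemma}\label{avg}
Suppose that the observer has rate $\alpha>\rho$ on a class of graphs in all of which the estimate of node $o$ is given by the same formula $\hat x_o=\mathbf Pz+\mathbf Qy$. Let $(F,L)$ be a convex combination of the pairs $(F_{\mathcal G},L_{\mathcal G})$. Then the spectrum of $F$ lies in $\mathrm{Re}\,s\le-\alpha$, and the solution of $TA=FT+LC$ satisfies
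\begin{equation}\label{syl}
\mathbf PT+\mathbf QC=I.
\end{equation}
If $E$ has $\nu$ independent columns in $\mathcal E_\lambda$ and $\mathbf QCE=0$, then $\mathbf P(\lambda I-F)^{-1}LCE=E$, and hence
\begin{equation}\label{border}
\det\begin{bmatrix}\lambda I-F&LCE\\E^\dagger\mathbf P&0\end{bmatrix}=(-1)^\nu\det(\lambda I-F).
\end{equation}
\end{lemma}
\begin{proof}
Switch periodically, with the convex weights as time fractions, and let the period tend to zero. By the Lie product formula, the solutions converge to those of $\dot z=Fz+Ly$. These therefore obey the same bounds on $z$ and $\hat x_o-x$, which proves the claim about the spectrum. Along the solution $z=Tx$, the error is $(\mathbf PT+\mathbf QC-I)e^{At}x(0)$. Since $\alpha>\rho$, it is $O(e^{-\alpha t})$ only if it vanishes. Finally, $TE=(\lambda I-F)^{-1}LCE$, and \eqref{border} follows by taking a Schur complement.
\end{proof}

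The next lemma says that a perturbation of bounded rank which preserves a large rate multiplies the characteristic polynomial by almost the same factor at all eigenvalues of the plant.

\begin{lemma}\label{key}
Let $\alpha\ge2\rho$ and $\rank(F_1-F_0)\le r$. Suppose that every $F_\vartheta=(1-\vartheta)F_0+\vartheta F_1$, $0\le\vartheta\le1$, has its spectrum in $\mathrm{Re}\,s\le-\alpha$. Put $\chi_\vartheta(s)=\det(sI-F_\vartheta)$. Then, for $|s|,|s'|\le\rho$,
\[
\frac{\chi_1(s)}{\chi_0(s)}=e^{\omega}\,\frac{\chi_1(s')}{\chi_0(s')}\qquad\text{with }|\omega|\le\frac{16\pi r\rho}{\alpha}.
\]
\end{lemma}
\begin{proof}
The function $f(s)=\int_0^1\partial_\vartheta\chi_\vartheta(s)/\chi_\vartheta(s)\,d\vartheta$ is a holomorphic logarithm of $\chi_1/\chi_0$ on $|s|<\alpha$. For fixed $s$, $\chi_\vartheta(s)$ is a polynomial in $\vartheta$ of degree at most $r$ with no root in $[0,1]$. The argument of each linear factor changes by less than $\pi$ on this interval, so $|\mathrm{Im}\,f|\le\pi r$. The Borel--Carath\'eodory inequality gives
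\[
|f(s)-f(0)|\le\frac{2\rho}{\alpha-\rho}\,2\pi r\le\frac{8\pi r\rho}\alpha\qquad\text{for }|s|\le\rho.
\]
Take $\omega=f(s)-f(s')$.
\end{proof}

We will also use the following consequence of the Leibniz formula.

\begin{lemma}\label{leib}
Let a square matrix have entries that are polynomials in $\tau$. Suppose that it has $r+\nu$ rows whose entries outside some $r$ columns are homogeneous linear forms in the variables $\tau_k$, $k\notin S$. Then every monomial $\tau^m$ of its determinant satisfies $\sum_{k\notin S}m_k\ge\nu$.
\end{lemma}

\subsection{Uncertain weights}

\begin{proof}[Proof of Theorem \ref{msg}(b)]
Apply Lemma~\ref{avg} to each graph separately. Equation \eqref{syl} gives $q_i\ge n-p_i$. Suppose that $c<\mu$. Consider the complete graphs with $a_{ij}=\tau_j$, where $\tau$ lies in the convex set
\[
\mathcal T=\Big\{\tau\in[1-\varepsilon,1+\varepsilon]^N:\ \sum_j\tau_j=N\Big\}.
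\]
The coupling signal of node $i$ is then $\sum_j\tau_jw_j-Nw_i$. Let $(F(\tau),L(\tau))$ be the resulting observer matrices.

Fix an eigenvalue $\lambda$, a nonempty $S\subset\mathcal N$ and a node $o\in S$. Let the $\nu$ columns of $E$ be a basis of $\mathcal E_\lambda\cap\bigcap_{j\in S}\ker C_j$. For arbitrary $\tau$, put
\[
\mathcal B(\tau)=\begin{bmatrix}
\diag\{\lambda I-F_i+NM_iV_i\}&-\col(M_i)&\col((L_i-NM_iW_i)C_iE)\\
-[\tau_1V_1\ \cdots\ \tau_NV_N]&\frac1N\sum_j\tau_jI_c&\sum_j\tau_jW_jC_jE\\
E^\dagger\mathbf P&0&0\end{bmatrix}.
\]
Let $\psi_\lambda(\tau)$ be the determinant of the leading $2\times2$ block submatrix, which does not depend on $S$. Both $\psi_\lambda$ and $\det\mathcal B$ are homogeneous of degree $c$. For $\tau\in\mathcal T$, eliminating the middle block gives $\psi_\lambda(\tau)=\det(\lambda I-F(\tau))$ and, by \eqref{border}, $\det\mathcal B=(-1)^\nu\psi_\lambda$. A homogeneous polynomial is determined by its values on $\mathcal T$, so the last identity holds for all $\tau$.

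Take the rows of the nodes in $S$, the middle rows and the last $\nu$ rows. Outside the columns of $S$ and the middle columns, their entries are linear forms in $\tau_j$, $j\notin S$. By Lemma~\ref{leib}, every monomial $\tau^m$ of $\psi_\lambda$ satisfies
\begin{equation}\label{cut1}
\sum_{j\notin S}m_j\ge\dim\Big(\mathcal E_\lambda\cap\bigcap_{j\in S}\ker C_j\Big)\quad\text{for all }S\ne\emptyset.
\end{equation}

It remains to find one monomial that occurs for all $\lambda$. Scale the polynomials so that $\psi_\lambda(\mathbf 1)=1$, and fix an eigenvalue $\lambda_0$. The matrix $F(\tau)-F(\mathbf 1)$ has rank at most $c\le n$, so Lemma~\ref{key} gives
\[
|\psi_\lambda-\psi_{\lambda_0}|\le(e^{16\pi n\rho/\alpha}-1)|\psi_{\lambda_0}|\quad\text{on }\mathcal T.
\]
The maximum modulus on $\mathcal T$ is a norm on the homogeneous polynomials of degree $c$. Hence $\|\psi_\lambda-\psi_{\lambda_0}\|<\|\psi_{\lambda_0}\|$ once $\alpha/\rho$ exceeds a constant depending on $n,N,\varepsilon$. A monomial $\tau^m$ whose coefficient in $\psi_{\lambda_0}$ has largest modulus then occurs in every $\psi_\lambda$.

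This $m$ satisfies $\sum_jm_j=c$, and it satisfies \eqref{cut1} for all $\lambda$. Form $H$ from $m_j$ generic combinations of the rows of $C_j$, for each $j$. By \eqref{cut1} for the sets $S\cup\{i\}$ and Lemma~\ref{rado}, $H$ is injective on $\mathcal E_\lambda\cap\ker C_i$ for all $\lambda$ and $i$. By the Hautus test, every $(\col(C_i,H),A)$ is observable. Thus $\mu\le c$, a contradiction.
\end{proof}

\subsection{Switching graphs}

We first treat the bounds that follow from counting dimensions.

\begin{proof}[Proof of Theorem \ref{bal}(b)]
Take a node $o$ and a set $J$ of $d$ other nodes. Start from the complete undirected graph on $\mathcal N\setminus\{o\}$ and join $o$ to $J$. The resulting graph is balanced and lies in $\mathbb G_d$. By \eqref{syl}, $\sum_{j\in J\cup\{o\}}(q_j+p_j)\ge n$. Therefore
\begin{equation}\label{count}
q_i+p_i\ge\lceil n/(d+1)\rceil\quad\text{for all but at most $d$ nodes.}
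\end{equation}

We may assume that $N>2d$. For all but at most $Kd$ nodes $h$, there is a set $\mathcal D$ of $d$ other nodes with the same unobservable subspace as $h$. Use the union of the complete graphs on $\mathcal D\cup\{h\}$ and on $\mathcal N\setminus\mathcal D$, and take $o\in\mathcal D$. Choose $\lambda$ with $\dim\mathcal E_\lambda=g$, and let $E$ be a basis matrix of $\mathcal E_\lambda\cap\mathcal U_h$.

The rows of $LCE$ belonging to $\mathcal D$ vanish. For all but finitely many $s$, the $\mathcal D$-block of $(sI-F)^{-1}LCE$ is therefore $(sI-F_{\mathcal{DD}})^{-1}F_{\mathcal Dh}$ times its $h$-block. So $\mathbf P(sI-F)^{-1}LCE$ has rank at most $q_h$. By continuity this also holds at $s=\lambda$, where the matrix equals $E$. Hence $q_h\ge\rank E\ge g-p_h$.
\end{proof}

The proof of Theorem~\ref{msg}(b) does not apply directly to \eqref{obs}, since there are no weights to vary and the gains for different neighbour sets are unrelated. We will create weights by finding groups of nodes that have exactly the same effect, and activating one, two or more of these groups. The groups come from the equivariant method familiar from necklace splitting \cite{Mat}.

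\begin{lemma}\label{split}
Let $\ell$ be a prime, and let $\phi_1,\dots,\phi_R:[0,1]\to\mathbb R^D$ be continuous with $\phi_a(0)=0$. If $R>(\ell-1)D$, then there are $\theta\in[0,1]^R$ with $\max_a\theta_a=1$ and a partition of $\{1,\dots,R\}$ into $\ell$ possibly empty groups such that the sum of $\phi_a(\theta_a)$ is the same over every group.
\end{lemma}
\begin{proof}
Consider the vectors $\theta$ with $\max_a\theta_a=1$, together with a label in $\mathbb Z_\ell$ for each $a$ with $\theta_a>0$. They form the $R$-fold join of $\mathbb Z_\ell$, which is $(R-2)$-connected. The $\ell$ group sums define a continuous map to $(\mathbb R^D)^\ell$ that is equivariant under cyclic shifts. If it missed the diagonal, projecting and normalizing would give an equivariant map to a sphere of dimension $(\ell-1)D-1\le R-2$. The action on this sphere is free because $\ell$ is prime. This contradicts Lemma~\ref{dold}.
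\end{proof}

Activating a group also changes its internal dynamics. This contributes an exponential factor, which the next lemma removes.

\begin{lemma}\label{expo}
There is $\eta>0$, depending only on $n$ and $K$, with the following property. Let $\psi\neq0$ and $\tilde\psi$ be complex polynomials of degree less than $n$ in $K$ variables, and let $\sigma\in(\mathbb C\setminus\{0\})^K$. If
\[
|\sigma^\tau\tilde\psi(\tau)-\psi(\tau)|\le\eta|\psi(\tau)|\quad\text{for all }\tau\in\{1,\dots,2n\}^K,
\]
then $\|\tilde\psi-\psi\|<\|\psi\|$.
\end{lemma}
\begin{proof}
Otherwise take a sequence of counterexamples with $\eta\to0$ and $\|\psi\|=1$. Along a subsequence, $\psi\to\psi_*\ne0$, and $\sigma^\tau\tilde\psi\to\psi_*$ on the grid. Fix $k$, and pass to a subsequence along which $(1,\sigma_k)/(1+|\sigma_k|)\to(a,b)\ne(0,0)$.

Let $\mathsf S$ be the shift $\tau_k\mapsto\tau_k+1$. The operator $(\mathsf S-\sigma_k)^n$ annihilates $\sigma^\tau\tilde\psi$. Hence the polynomial $(a\mathsf S-b)^n\psi_*$ vanishes on $\{1,\dots,n\}^K$, and so it vanishes identically. Its homogeneous part of degree $\deg\psi_*$ is $(a-b)^n$ times that of $\psi_*$. Thus $a=b$, that is, $\sigma_k\to1$. Doing this for every $k$ shows that $\tilde\psi\to\psi_*$ on the grid, and hence coefficientwise. This is a contradiction.
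\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Put $R=8(d+1)n^4$. We have $K(KR+K+d)+d\le N_0$. In view of \eqref{count}, it suffices to show that at most $K(KR+K+d)$ nodes have $q_i+p_i<\mu$. Suppose not. Then $KR+K+d+1$ such nodes have the same unobservable subspace $\mathcal U$, and each has $q_i<n$. Divide them into a hub $h$, a set $\mathcal D$ of $d$ nodes, buffers $b_1,\dots,b_K$, and sets $\mathcal R_1,\dots,\mathcal R_K$ of $R$ relays each. List the distinct unobservable subspaces as $\mathcal U^{(1)},\dots,\mathcal U^{(K)}$. Let $\Sigma_k$ consist of the remaining nodes with subspace $\mathcal U^{(k)}$.

\emph{Step 1: the graphs.} Every node hears all nodes of $\mathcal D$ other than itself. In addition, the nodes of $\mathcal D$ hear $h$, the hub hears all relays, and $b_k$ hears all of $\Sigma_k$. A relay in $\mathcal R_k$ may or may not hear $b_k$. If each buffer is heard by some relay, the graph is in $\mathbb G_d$.

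Let $(F(\theta),L(\theta))$ be the mean of $(F_{\mathcal G},L_{\mathcal G})$ when each relay $a$ hears its buffer independently with probability $\theta_a$. Only block row $a$ depends on $\theta_a$. Block column $a$ of $F(\theta)$ is zero outside the rows of $a$ and $h$. Call $\theta$ \emph{admissible} if each $\mathcal R_k$ contains a relay with $\theta_a=1$. Lemma~\ref{avg}, with $o\in\mathcal D$, applies to admissible $\theta$ and to their convex combinations.

\emph{Step 2: singular relays.} For an eigenvalue $\lambda$ of $A$, call a relay $a$ \emph{$\lambda$-singular} if $\lambda I-F_{aa}(\theta_a)$ is singular for some $\theta_a\in[0,1]$. Suppose that $q_h+1\le n$ relays are $\lambda$-singular. Give them these values and give all other relays the value $1$. This $\theta$ is admissible. The null vectors yield $q_h+1$ independent vectors that $\lambda I-F(\theta)$ maps into the $q_h$ coordinates of the hub. Then $\lambda$ is an eigenvalue of $F(\theta)$, contrary to Lemma~\ref{avg}.

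So fewer than $n^2$ relays are singular for some $\lambda$. From now on we keep $\theta_a=0$ for these, and we call the other relays \emph{regular}.

\emph{Step 3: imitating weights.} For a regular $a\in\mathcal R_k$, define
\[
X_a(\theta_a,\lambda)=F_{ha}(\lambda I-F_{aa}(\theta_a))^{-1}\big[F_{aj}(\theta_a)\big]_{j\in\mathcal D\cup\{b_k\}}.
\]
Let $\phi_a(\theta_a)$ list, for all eigenvalues $\lambda$, the matrix $X_a(\theta_a,\lambda)-X_a(0,\lambda)$ and the continuous logarithm of
\[
\det(\lambda I-F_{aa}(\theta_a))/\det(\lambda I-F_{aa}(0))
\]
that vanishes at $\theta_a=0$. This list has at most $D=2(d+1)n^3$ real components.

Choose a prime $\ell$ with $2n\le\ell\le4n$. Since $R-n^2>(\ell-1)D$, Lemma~\ref{split} applies to the regular relays of each $\mathcal R_k$. It gives values $\theta_a^*$ and $\ell$ groups with equal sums. Number the groups so that the first contains a relay with $\theta^*_a=1$. For $\tau\in\{1,\dots,2n\}^K$, let $\theta(\tau)$ equal $\theta^*$ on the first $\tau_k$ groups of each $\mathcal R_k$, and zero elsewhere. Every $\theta(\tau)$ is admissible.

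Relays do not hear each other. Eliminating the regular relays from $\lambda I-F(\theta(\tau))$ therefore gives a Schur complement
\[
\mathcal M_\lambda(\tau)=\mathcal M_\lambda(0)-\sum_k\tau_kX^{(k)}_\lambda .
\]
Here $\mathcal M_\lambda(0)$ is the Schur complement for $\theta=0$. The common group sum $X^{(k)}_\lambda$ is placed in the rows of $h$ and the columns of $\mathcal D\cup\{b_k\}$. Hence $\psi_\lambda=\det\mathcal M_\lambda$ is a polynomial in $\tau$ of degree at most $q_h$. The logarithms also have equal group sums, so
\begin{equation}\label{factor}
\det(\lambda I-F(\theta(\tau)))=c_\lambda\,\sigma_\lambda^\tau\,\psi_\lambda(\tau)
\end{equation}
on the grid, with $c_\lambda\ne0$ and $\sigma_\lambda\in(\mathbb C\setminus\{0\})^K$. In particular, $\psi_\lambda\ne0$.

\emph{Step 4: the monomials of $\psi_\lambda$.} Let $S\subset\{1,\dots,K\}$, and let the $\nu$ columns of $E$ be a basis of $\mathcal E_\lambda\cap\mathcal U\cap\bigcap_{k\in S}\mathcal U^{(k)}$. Put $O=\bigcup_{k\notin S}(\Sigma_k\cup\{b_k\})$. We have $C_jE=0$ unless $j\in\Sigma_k$ with $k\notin S$. Consequently $\mathbf QCE=0$, and $L(\theta)CE$ is independent of $\theta$ and vanishes outside the rows of $O$. Also, $\mathbf P$ vanishes outside the columns of $\mathcal D\cup\{h\}$. Eliminating the regular relays from \eqref{border} thus gives, on the grid,
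\[
\det\begin{bmatrix}\mathcal M_\lambda(\tau)&LCE\\E^\dagger\mathbf P&0\end{bmatrix}=(-1)^\nu\psi_\lambda(\tau),
\]
where the zero blocks of the regular relays are omitted from $LCE$ and $\mathbf P$. Both sides have degree less than $n$, so they are equal as polynomials.

For $\theta=0$, no node outside $O$ hears a node in $O$. Take the rows of the nodes outside $O$ and the last $\nu$ rows. In the columns of $O$ and in the last $\nu$ columns, their entries are linear forms in $\tau_k$, $k\notin S$. By Lemma~\ref{leib}, every monomial $\tau^m$ of $\psi_\lambda$ satisfies
\begin{equation}\label{cut2}
\sum_{k\notin S}m_k\ge\dim\Big(\mathcal E_\lambda\cap\mathcal U\cap\bigcap_{k\in S}\mathcal U^{(k)}\Big)\quad\text{for all }S.
\end{equation}

\emph{Step 5: a common monomial.} Fix an eigenvalue $\lambda_0$. The matrix $F(\theta(\tau))-F(\theta(\mathbf 1))$ has rank at most $KRn$. Apply Lemma~\ref{key} with $s=\lambda$ and $s'=\lambda_0$, and substitute \eqref{factor}. Once $\alpha/\rho$ exceeds a constant depending on $n,K,d$, we obtain the hypothesis of Lemma~\ref{expo}. In it, $\psi=\psi_{\lambda_0}$, the polynomial $\tilde\psi$ is a nonzero multiple of $\psi_\lambda$, and $\sigma$ is the componentwise quotient of $\sigma_\lambda$ by $\sigma_{\lambda_0}$. So a monomial $\tau^m$ whose coefficient in $\psi_{\lambda_0}$ has largest modulus occurs in every $\psi_\lambda$.

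This $m$ satisfies $\sum_km_k\le q_h$, and it satisfies \eqref{cut2} for all $\lambda$. For each $k$, choose a node with subspace $\mathcal U^{(k)}$ and take $m_k$ generic combinations of its output rows. By Lemma~\ref{rado}, the resulting matrix is injective on every $\mathcal E_\lambda\cap\mathcal U=\mathcal E_\lambda\cap\ker C_h$. Adding $p_h$ independent rows of $C_h$ gives a matrix $H$ with local rows such that $(H,A)$ is observable. Hence $\mu\le q_h+p_h$, contrary to the choice of $h$.
\end{proof}

\subsection{Disjoint critical sets}

For Theorem~\ref{main}(c) multiplicities play no role, and a combinatorial argument with few relays replaces Lemma~\ref{split}. We consider complex functions of a word $\theta=(\theta_a)$ with letters in $\{0,\dots,\kappa\}$. A word is \emph{full} if it contains each of $1,\dots,\kappa$.

Let $u=(u_a)$ be unit vectors in $\mathbb C^{\kappa+1}$, regarded as functions of a letter. Call $f$ \emph{$u$-simple} if it is a sum of terms $f_I(\theta_I)\prod_{a\notin I}u_a(\theta_a)$ with $|I|<\kappa$. Let $\Pi^u_I$ apply, in each variable $a\in I$, the orthogonal projection onto $u_a^\perp$. Expansion in a product basis shows that $f$ is $u$-simple if and only if $\Pi_I^uf=0$ whenever $|I|=\kappa$. The property is therefore preserved under limits of $(u,f)$ and under fixing some letters. If all $u_a$ are constant functions, we say \emph{simple} and write $\Pi_I$.

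\begin{lemma}\label{words}
For each $\kappa\ge1$ there is $\eta>0$ such that no functions $f_0,\dots,f_\kappa$ of words of length $4\kappa$ satisfy both of the following:
\begin{itemize}
\item[(i)] $f_0$ is simple and nonzero;
\item[(ii)] for each $k\ge1$, $f_k$ is $u$-simple for some $u$, vanishes on words without the letter $k$, and satisfies $|f_k-f_0|\le\eta|f_0|$ on full words.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f$ be simple. Fix a word, $\kappa$ positions and a letter. The alternating sum of $f$ over the $2^\kappa$ ways of writing that letter in a subset of these positions is zero. This has two consequences.

First, a simple function of at least $2\kappa$ letters that vanishes on full words is zero. Indeed, induct on the number of missing nonzero letters: keep one occurrence of each nonzero letter present, and write a missing letter in $\kappa$ other positions. Second, a simple function that vanishes on all words with fewer than $\kappa$ nonzero entries is zero. Here write the letter $0$ and induct on the number of nonzero entries.

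Suppose that functions as in the statement exist for a sequence $\eta\to0$. Normalize $\max|f_0|=1$. Along a subsequence, $f_0\to f$, where $f$ is simple and nonzero. Fix $k\ge1$, and let the unit vectors belonging to $f_k$ converge to $u$. Then $f_k\to f$ on full words.

For $|I|=\kappa$, it follows that $\Pi^u_If$ vanishes whenever the letters outside $I$ form a full word. As a function of those $3\kappa$ letters it is simple. By the first consequence, $\Pi_I^uf=0$.

Choose $I_0$ maximal such that $f'=\Pi_{I_0}f\ne0$. Then $|I_0|<\kappa$, and $f'$ depends only on the letters in $I_0$. If $u_a$ were nonconstant for all $a$ in a set $I$ of $\kappa$ positions outside $I_0$, then $\Pi^u_If'\ne0$. But $\Pi^u_If'=\Pi_{I_0}\Pi_I^uf=0$. Hence fewer than $2\kappa$ of the $u_a$ are nonconstant.

Fix the letters at these positions arbitrarily. The restrictions of $f_k$ remain bounded. Otherwise, after normalization, they would have a nonzero simple limit that vanishes on full words, contrary to the first consequence. Any limit point of the restrictions is simple and agrees with the restriction of $f$ on full words, hence everywhere. Thus $f_k\to f$ on all words, and $f$ vanishes on words without the letter $k$. This holds for every $k$, so the second consequence gives $f=0$, a contradiction.
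\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
By the Hautus test there are eigenpairs $(\lambda_k,v_k)$ with $C_jv_k=0$ for all $j\notin\Sigma_k$. The vectors $Cv_k$ are nonzero and have disjoint supports, so $\kappa\le n$.

Suppose that $4\kappa+d+1$ nodes outside $\bigcup_k\Sigma_k$ have order less than $\kappa$. Divide them into a hub $h$, a set $\mathcal D$ of $d$ nodes, and $4\kappa$ relays. For a word $\theta$ indexed by the relays, define a graph as follows. Every node hears all nodes of $\mathcal D$ other than itself. The nodes of $\mathcal D$ also hear $h$. The hub hears all other nodes outside $\bigcup_k\Sigma_k$. Relay $a$ also hears $\Sigma_{\theta_a}$, where $\Sigma_0=\emptyset$. Full words give graphs in $\mathbb G_d$. Let $(F(\theta),L(\theta))$ be the observer matrices, and take $o\in\mathcal D$.

Choose $s_0$ with $|s_0|\le\rho$ such that $\Delta(\theta)=\prod_a\det(s_0I-F_{aa}(\theta_a))$ is nonzero for all words. Define
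\[
f_0(\theta)=\frac{\det(s_0I-F(\theta))}{\Delta(\theta)},\qquad
f_k(\theta)=\frac{c_k}{\Delta(\theta)}\det\begin{bmatrix}\lambda_kI-F(\theta)&L(\theta)Cv_k\\v_k^\dagger\mathbf P&0\end{bmatrix}.
\]
By \eqref{border}, the last determinant equals $-\det(\lambda_kI-F(\theta))\ne0$ on full words. Choose $c_k$ so that $f_k=f_0$ at one fixed full word.

In these matrices only block row $a$ depends on $\theta_a$, and block column $a$ is zero outside the rows of $a$ and $h$. Eliminating the relays leaves a constant matrix plus a sum of matrices, each depending on one letter and supported in the $q_h<\kappa$ rows of the hub. By multilinearity, the determinant of this sum is simple. Hence $f_0$ is simple and $f_k$ is $u$-simple for some $u$. If a relay block is singular at $\lambda_k$, the same conclusion follows by perturbing $\lambda_k$ and taking a limit.

If the letter $k$ is missing, no node hears $\Sigma_k$. The rows outside $\Sigma_k$, including the last row, then vanish in the columns of $\Sigma_k$ and in the last column. So $f_k(\theta)=0$.

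Finally, any two matrices $F(\theta)$ differ by a matrix of rank at most $4\kappa^2$. By Lemmas~\ref{avg} and \ref{key}, $|f_k-f_0|\le\eta|f_0|$ on full words once $\alpha/\rho$ exceeds a constant depending only on $\kappa$. This contradicts Lemma~\ref{words}.
\end{proof}

\begin{remark}
Let a strongly connected weighted graph be known, and let $r=(r_i)$ be a positive left null vector of its Laplacian. Replacing $\gamma$ by $\gamma r_i$ in \eqref{balw}, as in \cite{Han}, makes the coupling balanced. The order in Theorem~\ref{bal}(a) is therefore achievable on every known graph in $\mathbb G_d$. With $n-g$ filters per node and each node using only its own filters, the same design has the form \eqref{lap} with $c=g$. In the example of the introduction, exact knowledge of the weights thus permits scalar messages at any rate. On the complete graph, an arbitrarily small uncertainty in the weights forces messages of dimension $n$ at large rates.
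\end{remark}

\begin{remark}
For sufficiently unstable plants no rate needs to be prescribed. An observer with rate $0$ for $A+\alpha_0I$ becomes an observer with rate $\alpha_0$ for $A$ when $\alpha_0I$ is subtracted from each $F^J_{ii}$. This shift does not change $\mu$, the $\mathcal U_i$ or the critical sets. Hence Theorem~\ref{main}(b) and (c) hold for the plant $A+\alpha_0I$ at every rate $\alpha\ge0$.
\end{remark}

\section{Conclusions}

We have bounded the order of fast linear distributed observers whose gains depend only on the current neighbours, under arbitrary switching among strongly connected graphs with in-degrees at least $d$. For a fixed set of sensors and a growing network, the minimal average order per node is asymptotically within a factor of two of $\max\{\mu,\lceil n/(d+1)\rceil\}$ on directed graphs, and of $\max\{g,\lceil n/(d+1)\rceil\}$ on balanced graphs. For Laplacian coupling with an unknown graph and uncertain weights, the order $Nn-\sum_ip_i$ and the message dimension $\mu$ are both minimal at large rates, and one observer attains both.

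We have not closed the factor of two. The lower bounds in Theorem~\ref{main} also use arbitrarily fast switching. Whether they persist under a dwell time is open, and none of our lower bounds covers nonlinear observers or gains scheduled by a clock.

\end{document}
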